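\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}

\title{\bf A Short Proof of a Corrected Robust Filtering Theorem for Lipschitz Differential-Algebraic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbaszadeh (arXiv:1402.5511) gave linear matrix inequalities (LMIs) for the design of a robust $H_\infty$ filter for uncertain Lipschitz descriptor systems. The theorem is false as printed, because an identity block is truncated and the nonsymmetric Lyapunov matrices lack transposes. We show by examples that both points must be corrected, and we give a short, self-contained proof of the corrected theorem with the original constants. The nonlinearities are assumed to vanish at the origin and to respect the certified Lipschitz bound on a region containing the trajectories. Every feasible point then gives the prescribed $\mathcal L_2$ gain from zero initial state and, without disturbance, exponential decay of the whole state. The proof evaluates the main LMI at a single vector. The algebraic variables are controlled by one application of the Cauchy--Schwarz inequality.
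\end{abstract}

\emph{keywords}: Robust Filtering, Nonlinear $H_\infty$, Descriptor Systems, Linear Matrix Inequalities, Dissipativity

\section{Introduction}

Descriptor systems couple differential equations with algebraic constraints, as happens in models of circuits, power networks and mechanisms. A robust filter for such a system should have stable error dynamics, tolerate errors in the model, and limit the energy passed from the disturbance to the estimation error. Stability needs particular care, because the usual quadratic Lyapunov function is only semidefinite and does not measure the algebraic variables.

Theorem 1 of Abbaszadeh \cite{A14} addresses all three requirements through one semidefinite program. It allows Lipschitz nonlinearities and norm-bounded uncertainty in both the state and the output equation. Its proof expands the squared error, estimates the cross terms in turn, eliminates the uncertainty with a matrix lemma from \cite{WXS}, and assembles the LMI by Schur complements. For stability it appeals to a LaSalle-type theory of descriptor systems. The same subject is treated in the earlier article \cite{AM12}. We have not compared that text, and our corrections concern \cite{A14} only.

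Several works obtain related conclusions from other LMIs. Lu and Ho study solvability and exponential stability of Lipschitz descriptor systems \cite{LH1}, and observers for them \cite{LH2}. Berger and Lanza \cite{BL} work with inequalities restricted to subspaces given by the Wong sequences. Nugroho and Taha \cite{NT} treat in separate stages the differential variables, the nonsingularity of the Lyapunov matrices, and the algebraic variables. Yue and Han \cite{YH} avoid a system decomposition for linear descriptor systems with delays. Further $H_\infty$ estimators appear in \cite{NNT,ST}.

\paragraph{Two steps of the proof:}
\begin{itemize}
\item \textbf{Dissipation.} We evaluate the LMI at one vector made of the signals of the system. The estimation error is an entry of this vector, so its square is never expanded. The result is the dissipation inequality, up to three nonnegative terms.
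\item \textbf{Stability.} The same inequality bounds the whole state by a multiple of the square root of the Lyapunov function. This needs no change of coordinates, solution of the constraints, or invariance principle.
\end{itemize}
The first step is an instance of a classical method, namely dissipativity \cite{W} combined with the elementary direction of the S-procedure \cite{Boyd}; it is used for descriptor systems in \cite{LH1,BL,NNT}. The Lyapunov function is the standard one \cite{Mas}, and the filter and the LMIs come from \cite{A14}. Our contribution is the particular substitution, the short estimate of the algebraic variables, and the corrections.

The printed statement of \cite[Theorem 1]{A14} is false, so what we prove is the statement with two corrections, listed in Remark 1. The first restores the LMI displayed inside the original proof, and the second inserts transposes. The admissible Lipschitz constant and the gain are unchanged, one LMI becomes unnecessary, and asymptotic stability improves to exponential stability.

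Section 2 fixes the setting, and Section 3 contains the theorem and its proof. Sections 4 and 5 derive the strict LMI form and the margin against nonlinear uncertainty. Section 6 gives the counterexamples.

\section{Preliminaries and Problem Statement}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_{\mathcal L_2}$ for the signal norm, and $X^+$ for the Moore--Penrose inverse. The plant is
\begin{align*}
(\Sigma_s):\quad \E\dot x&=(A+M_1F(t)N)x+\Phi(x,u)+Bw,\\
y&=(C+M_2F(t)N)x+\Psi(x,u)+Dw,\qquad z=Hx.
\end{align*}
Here $x\in\mathbb R^n$, the square matrix $\E$ may be singular, $w\in\mathcal L_2[0,\infty)$, and $F(t)^TF(t)\le I$. The functions $\Phi$ and $\Psi$ vanish at $x=0$. On a neighborhood $\mathcal D$ of the origin they are Lipschitz in $x$, uniformly in $u$, with constants $\gamma_1$ and $\gamma_2$. We put $\gamma=\sqrt{\gamma_1^2+\gamma_2^2}$. The functions $F(t)$, $\Phi(x,u(t))$ and $\Psi(x,u(t))$ are measurable in $t$.

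\subsection{Filter Structure}

The filter of \cite{A14} is
\begin{align*}
(\Sigma_o):\quad \E\dot x_F&=A_Fx_F+B_Fy+\mathcal E_1\Phi(x_F,u)+\mathcal E_2\Psi(x_F,u),\\
z_F&=C_Fx_F+D_Fy+\mathcal E_3\Psi(x_F,u),
\end{align*}
with $\mathcal E_1$ and $\mathcal E_2$ given. Set $\xi=\col(x_F,x)$, $e=z-z_F$, $q=F(t)Nx$ and
\[
\Omega=\col\big(\Phi(x,u),\Psi(x,u),\Phi(x_F,u),\Psi(x_F,u)\big).
\]
The error system is then $\frac{d}{dt}(\tE\xi)=f$, where $\tE=\diag(\E,\E)$ and
\begin{equation}\label{sys}
\begin{aligned}
(\Sigma_e):\quad f&=\wt A\xi+\wt M_1q+S_1\Omega+\wt Bw,\\
e&=\wt C\xi+\wt M_2q+S_2\Omega+\wt Dw.
\end{aligned}
\end{equation}
Its coefficients are
\begin{gather*}
\wt A=\begin{bmatrix}A_F&B_FC\\0&A\end{bmatrix},\quad
\wt M_1=\begin{bmatrix}B_FM_2\\M_1\end{bmatrix},\quad
S_1=\begin{bmatrix}0&B_F&\mathcal E_1&\mathcal E_2\\I&0&0&0\end{bmatrix},\quad
\wt B=\begin{bmatrix}B_FD\\B\end{bmatrix},\\
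\wt C=\begin{bmatrix}-C_F&H-D_FC\end{bmatrix},\qquad \wt M_2=-D_FM_2,\\
S_2=\begin{bmatrix}0&-D_F&0&-\mathcal E_3\end{bmatrix},\qquad \wt D=-D_FD.
\end{gather*}
With $\wt N=\begin{bmatrix}0&N\end{bmatrix}$, the assumptions give, for $\xi\in\mathcal D\times\mathcal D$,
\begin{equation}\label{bounds}
|q|\le|\wt N\xi|,\qquad |\Omega|\le\gamma|\xi|.
\end{equation}

A \emph{solution} on $[0,T)$, $T\le\infty$, is a measurable function $\xi$ with values in $\mathcal D\times\mathcal D$ such that $\tE\xi$ is locally absolutely continuous, its derivative equals $f$ almost everywhere, and the algebraic constraint $f(t)\in\im\tE$ holds for every $t$. This includes all classical solutions. If the constraint is imposed only almost everywhere, the pointwise estimates below hold almost everywhere.

\subsection{Disturbance Attenuation Level}

Given $\mu>0$, the filter must make $(\Sigma_e)$ asymptotically stable when $w=0$. It must also achieve $\|e\|_{\mathcal L_2}\le\mu\|w\|_{\mathcal L_2}$ from zero initial state. Both properties are required for every admissible $F$ and $u$.

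\section{$H_\infty$ Filter Synthesis}

The decision variables are positive scalars $\epsilon_1,\epsilon_2,\alpha_1,\alpha_2$ and matrices $P_1$, $P_2$, $G_1$, $G_2$, $C_F$, $D_F$, $\mathcal E_3$. Define
\begin{gather*}
\wh A=\begin{bmatrix}G_1&G_2C\\0&P_2^TA\end{bmatrix},\qquad
\wh M=\begin{bmatrix}G_2M_2\\P_2^TM_1\end{bmatrix},\qquad
\wh B=\begin{bmatrix}G_2D\\P_2^TB\end{bmatrix},\\
\wh S=\begin{bmatrix}0&G_2&P_1^T\mathcal E_1&P_1^T\mathcal E_2\\P_2^T&0&0&0\end{bmatrix},\qquad
\Upsilon=\wh A+\wh A^T+(\epsilon_1+\epsilon_2)\wt N^T\wt N.
\end{gather*}
The design problem is to minimize $2\alpha_1+\alpha_2$ subject to the following constraints, in which $\star$ denotes a block fixed by symmetry:
\begin{gather}
\Xi_1=\begin{bmatrix}
\Upsilon&I_{2n}&\wh M&\wt C^T&0&\wh S&\wh B&0\\
\star&-\alpha_2I&0&0&0&0&0&0\\
\star&\star&-\epsilon_1I&0&0&0&0&0\\
\star&\star&\star&-\frac13I&\wt M_2&0&0&0\\
\star&\star&\star&\star&-\frac{\epsilon_2}{3}I&0&0&0\\
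\star&\star&\star&\star&\star&-I&0&0\\
\star&\star&\star&\star&\star&\star&-\mu^2I&\wt D^T\\
\star&\star&\star&\star&\star&\star&\star&-\frac13I
\end{bmatrix}<0,\label{L1}\\[1ex]
\Xi_3=\begin{bmatrix}\alpha_1I&\mathcal E_3&D_F\\\star&\alpha_1I&0\\\star&\star&\alpha_1I\end{bmatrix}>0,\qquad
\Xi_4=\begin{bmatrix}I&I-P_1^T\\\star&I\end{bmatrix}>0,\label{L2}\\[1ex]
\E^TP_i=P_i^T\E\ge0,\qquad i=1,2.\label{L3}
\end{gather}

\medskip\noindent
\textbf{Theorem 1.} {\itshape At any feasible point of \eqref{L1}--\eqref{L3}, the matrix $P_1$ is invertible. Set
\[
A_F=P_1^{-T}G_1,\qquad B_F=P_1^{-T}G_2,\qquad
\gamma^*=\frac1{\sqrt{\alpha_2(1+3\alpha_1^2)}},
\]
and $P=\diag(P_1,P_2)$. Suppose that $\gamma\le\gamma^*$.
\begin{enumerate}
\item[(i)] Every solution of $(\Sigma_e)$ on $[0,T)$ satisfies
\[
\int_0^T|e|^2\,dt\le \xi(0)^T\tE^TP\xi(0)+\mu^2\int_0^T|w|^2\,dt.
\]
In particular, the $\mathcal L_2$ gain from $w$ to $e$ is at most $\mu$.
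\item[(ii)] There are $c,\lambda>0$, independent of $F,u,\Phi,\Psi$, such that every solution with $w=0$ satisfies
\[
|\xi(t)|+|e(t)|\le c\exp(-\lambda t)\,|\xi(0)|.
\]
Thus $(\Sigma_e)$ is exponentially stable, and globally so if $\mathcal D=\mathbb R^n$.
\end{enumerate}}

\noindent\textbf{Proof:}
The quadratic form of $\Xi_4$ at $\col(r,-r)$ is $2r^TP_1r$, so $P_1$ is invertible. Hence $\wh A,\wh M,\wh S,\wh B$ equal $P^T\wt A,P^T\wt M_1,P^TS_1,P^T\wt B$. For unit vectors $a$ and $b$, the form of $\Xi_3$ at $\col(a,-b)$ is $2\alpha_1-2a^T[\,\mathcal E_3\ \ D_F\,]b$, so $\|S_2\|\le\alpha_1$. Choose $\delta>0$ with $\Xi_1\le-\delta I$.

\smallskip
\emph{Dissipation.} Let $\xi,q,\Omega,w$ be any vectors satisfying \eqref{bounds}, define $f$ and $e$ by \eqref{sys}, and put
\[
v=\col\big(\xi,\ \alpha_2^{-1}\xi,\ q,\ e,\ q,\ \Omega,\ w,\ e\big).
\]
In $v^T\Xi_1v$, the terms containing $\wh A,\wh M,\wh S,\wh B$ add up to $2\xi^TP^Tf$. Those containing $\wt C,\wt M_2,\wt D$ add up to $2e^T(e-S_2\Omega)$. Including the remaining terms gives
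\begin{equation}\label{id}
\begin{aligned}
v^T\Xi_1v={}&2\xi^TP^Tf+|e|^2-\mu^2|w|^2+\tfrac13|e-3S_2\Omega|^2\\
&+\Big[(\epsilon_1+\epsilon_2)|\wt N\xi|^2-\big(\epsilon_1+\tfrac{\epsilon_2}3\big)|q|^2\Big]
+\Big[\alpha_2^{-1}|\xi|^2-|\Omega|^2-3|S_2\Omega|^2\Big].
\end{aligned}
\end{equation}
Both brackets are nonnegative, by \eqref{bounds} and $(1+3\alpha_1^2)\gamma^2\le\alpha_2^{-1}$. Since $|v|\ge|\xi|$,
\begin{equation}\label{diss}
2\xi^TP^Tf+|e|^2-\mu^2|w|^2\le-\delta|\xi|^2.
\end{equation}

Let $Q=\tE^TP=P^T\tE\ge0$ and $V=\xi^TQ\xi$. Along a solution, $\eta=\tE^+\tE\xi$ is locally absolutely continuous and $Q\eta=Q\xi$, so $V=\eta^TQ\eta$. The constraint says that $f=\tE\tE^+f$, and therefore
\begin{equation}\label{range}
\xi^TP^Tf=(Q\xi)^T\tE^+f .
\end{equation}
As $\dot\eta=\tE^+f$, we get $\dot V=2\xi^TP^Tf$ almost everywhere. Integrating \eqref{diss} and using $V\ge0$ proves (i).

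\smallskip
\emph{Stability.} Let $w=0$, and fix $\kappa>0$ with $Q\le\kappa I$. By \eqref{diss}, $\dot V\le-\delta|\xi|^2\le-(\delta/\kappa)V$, so
\[
|Q\xi(t)|^2\le\kappa V(t)\le\kappa^2\exp(-\delta t/\kappa)\,|\xi(0)|^2.
\]
By \eqref{sys} and \eqref{bounds}, both $|\tE^+f|$ and $|e|$ are at most $\ell|\xi|$, where $\ell$ depends only on the constant matrices and $\gamma^*$. Now \eqref{diss}, \eqref{range} and the Cauchy--Schwarz inequality give
\begin{equation}\label{alg}
\delta|\xi|^2\le-2(Q\xi)^T\tE^+f\le2\ell\,|Q\xi|\,|\xi|.
\end{equation}
Thus $|\xi|\le(2\ell/\delta)|Q\xi|$, and (ii) follows with $\lambda=\delta/(2\kappa)$. \hfill$\blacksquare$

\medskip\noindent
\textbf{Remark 1.} The two corrections to \cite[Theorem 1]{A14} are the following.
\begin{enumerate}
\item[(a)] In \cite[(15)]{A14}, the block coupled to $-\alpha_2I$ is $\col(I_n,0)$ instead of $I_{2n}$. The Lipschitz bound is then charged to the filter state but not to the plant state. The full identity is evidently intended: it appears in the LMI displayed after \cite[(37)]{A14}, and the companion paper \cite{A14b} charges both states.
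\item[(b)] Where we have $P_2^TA$, $P_2^TM_1$, $P_1^{-T}G_1$ and so on, \cite{A14} multiplies on the left by $P_i$ or $P_1^{-1}$. Condition \eqref{L3} requires the transposes. They make no difference when $P_1$ and $P_2$ are symmetric.
\end{enumerate}
Examples 1 and 2 show that neither correction can be left out. We have also deleted a zero block column from each of $\wt M_1$ and $\wt M_2$. These columns only add uncoupled negative diagonal blocks to $\Xi_1$, so feasibility is unaffected.

\medskip\noindent
\textbf{Remark 2.} The further constraint $\Xi_2>0$ of \cite[(16)]{A14} was not used. Neither were the standing assumptions of regularity, absence of impulses, observability and stability of the plant. We also note that \cite[(37)]{A14} contains $\epsilon_2\wt N^T\wt N$ where the lemma invoked there gives $3\epsilon_2\wt N^T\wt N$. Identity \eqref{id} shows that the LMI needs no change on this account.

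\medskip\noindent
\textbf{Remark 3.} In \cite{A14}, the ``maximum admissible Lipschitz constant'' is the value of $\gamma^*$ obtained by minimizing $2\alpha_1+\alpha_2$. Theorem 1 shows that this value is admissible whichever feasible point the optimization returns. It need not be a maximum in the literal sense; see Example 3. Because the LMIs are strict, the infimum of the cost is not attained. At a boundary point of the feasible set with $P_1$ invertible, (i) and (ii) still hold for every $\gamma<\gamma^*$. Indeed, $\Xi_1\le0$ forces $\alpha_2>0$, and the last bracket of \eqref{id} gives \eqref{diss} with $\delta=\alpha_2^{-1}-(1+3\alpha_1^2)\gamma^2>0$.

\medskip
The existence of solutions is taken for granted in \cite{A14}. As a supplement to Theorem 1, we show that it also follows from \eqref{diss}. The argument is Zarantonello's contraction for strongly monotone maps \cite{Z}; compare \cite{LH1}.

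\medskip\noindent
\textbf{Proposition 1.} {\itshape Under the hypotheses of Theorem 1 with $\mathcal D=\mathbb R^n$, each $w$ and each prescribed value of $\tE\xi(0)$ in $\im\tE$ determine exactly one solution on $[0,\infty)$.}

\medskip\noindent
\textbf{Proof:} Regard $f$ as a function of $(t,\xi)$. Then $g=P^Tf$ is Lipschitz in $\xi$ with a constant $L$ independent of $t$. The increments of $q$ and $\Omega$ satisfy \eqref{bounds}, and $w$ cancels in differences, so \eqref{diss} gives
\[
2(\xi-\xi')^TP^T\big(f(t,\xi)-f(t,\xi')\big)\le-\delta|\xi-\xi'|^2.
\]
Hence $P$ is invertible, and $\mathcal K=\ker\tE$ equals $\ker Q$. The constraint $f\in\im\tE$ becomes $g\in\im Q$, that is, $\pi g=0$, where $\pi$ is the orthogonal projection onto $\mathcal K$.

For $\eta\in\mathcal K^\perp$, the map $k\mapsto k+h\pi g(t,\eta+k)$ on $\mathcal K$ has Lipschitz constant at most $(1-h\delta+h^2L^2)^{1/2}$, which is less than $1$ for small $h>0$. Its unique fixed point $k(t,\eta)$ is measurable in $t$, being a limit of iterates. It is Lipschitz in $\eta$ uniformly in $t$, and $|k(t,0)|$ is at most a constant times $|w(t)|$. So $(\Sigma_e)$ is equivalent to
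\[
\dot\eta=\tE^+f\big(t,\eta+k(t,\eta)\big),\qquad \xi=\eta+k(t,\eta).
\]
The right side of the differential equation is measurable in $t$, uniformly Lipschitz in $\eta$, and locally integrable at $\eta=0$. Picard iteration gives a unique global solution. \hfill$\blacksquare$

\medskip
For general $\mathcal D$, compose $\Phi$ and $\Psi$ with the nearest-point projection onto a closed ball in $\mathcal D$ centered at $0$. This preserves the Lipschitz bounds. By (ii), solutions of the modified system with $w=0$ and small $\xi(0)$ keep $x$ and $x_F$ in the ball. They therefore solve the original system for all $t\ge0$.

\section{A Strict LMI Formulation}

The equalities in \eqref{L3} can be removed by the parametrization used in \cite{A14}, which follows \cite{UI,LH2}. Let the rows of $\E_\perp$ form a basis of the left null space of $\E$.

\medskip\noindent
\textbf{Corollary 1.} {\itshape Suppose that \eqref{L1} and \eqref{L2} hold with $P_i=X_i\E+\E_\perp^TY_i$, where $X_i>0$ and $Y_i$ is arbitrary, $i=1,2$. Then the conclusions of Theorem 1 hold for $\gamma\le\gamma^*$.}

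\medskip\noindent
\textbf{Proof:} The matrix $\E^TP_i=\E^TX_i\E$ is symmetric and positive semidefinite, which is \eqref{L3}. \hfill$\blacksquare$

\section{Robustness to Nonlinear Uncertainty}

The margin of \cite[Proposition 1]{A14} is also immediate. The perturbations must vanish at the origin, but the filter does not need to know them.

\medskip\noindent
\textbf{Proposition 2.} {\itshape Keep the filter of Theorem 1, and replace $\Phi,\Psi$ in the plant by $\Phi+\Delta\Phi$, $\Psi+\Delta\Psi$. Assume that $\Delta\Phi,\Delta\Psi$ satisfy the conditions of Section 2 with constants $\Delta\gamma_1,\Delta\gamma_2$. Then (i) and (ii) remain true provided that
\[
\sqrt{(\gamma_1+\Delta\gamma_1)^2+(\gamma_2+\Delta\gamma_2)^2}\le\gamma^*.
\]}

\noindent
\textbf{Proof:} Only the first two blocks of $\Omega$ change, and $|\Omega|\le\gamma^*|\xi|$ still holds. The proof of Theorem 1 uses no other estimate of $\Omega$. \hfill$\blacksquare$

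\section{Illustrative Examples}

In all three examples $\mu=\epsilon_1=\epsilon_2=1$, and $D,M_1,M_2,N,\mathcal E_2,\Psi$ are zero. The matrix $\Xi_2$ of \cite{A14} is then the identity. Each plant is regular, impulse free, observable and stable, as \cite{A14} requires. Let $J$ denote the block of $\Xi_1$ coupled to $-\alpha_2I$. By a Schur complement, $\Xi_1<0$ is equivalent to
\[
R:=\wh A+\wh A^T+\alpha_2^{-1}JJ^T+3\wt C^T\wt C+\wh S\wh S^T+\wh B\wh B^T<0.
\]

\medskip\noindent
\textbf{Example 1 (the identity block).} Use the printed block $J=\col(1,0)$, with $n=1$ and
\begin{gather*}
\E=B=C=H=\mathcal E_1=P_1=P_2=1,\qquad A=-3,\\
G_1=-1-\alpha_2^{-1},\qquad G_2=C_F=D_F=\mathcal E_3=0.
\end{gather*}
Transposes play no role here. We have $R=\diag(-1-\alpha_2^{-1},-1)$, so all the printed constraints hold for arbitrary $\alpha_1,\alpha_2>0$. As the cost tends to its infimum $0$, the certified constant $\gamma^*$ tends to infinity.

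Take $\Phi(x)=\frac52(x-\tanh x)$, whose Lipschitz constant is $\frac52$. Then
\[
\dot x=-\tfrac12x-\tfrac52\tanh x+w,\qquad e=x.
\]
Start from zero, with $w=10$ on $[0,T]$ and $w=0$ afterwards. On $[0,T]$ we have $\dot x\ge-\frac12x+\frac{15}2$, and so $x(t)\ge15(1-\exp(-t/2))$. Therefore
\[
\liminf_{T\to\infty}\frac{\|e\|_{\mathcal L_2}}{\|w\|_{\mathcal L_2}}\ge\frac32>\mu,
\]
which contradicts the printed statement.

\medskip\noindent
\textbf{Example 2 (the transposes).} Use the full block $J=I_4$, with $n=2$, $\Phi=0$ and
\[
\E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
P_1=\begin{bmatrix}1&0\\\frac12&1\end{bmatrix},\qquad
G_1=\begin{bmatrix}-6&-24\\24&-6\end{bmatrix}.
\]
Let $A=-3I$, $P_2=3I$ and $C=C_F=I$, and let $B,H,G_2,D_F,\mathcal E_1,\mathcal E_3$ be zero. Then \eqref{L3} holds, $\|I-P_1\|=\frac12$, and $R=(\alpha_2^{-1}-9)I$ with or without the transposes. The point is feasible for all $\alpha_1>0$ and $\alpha_2>\frac19$. The printed formula gives
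\[
A_F=P_1^{-1}G_1=\begin{bmatrix}-6&-24\\27&6\end{bmatrix}.
\]
With this matrix, $x=0$ and $x_F(t)=\exp(102t)\col(2,-9)$ form a solution, and $e=-x_F$ is unbounded. With $A_F=P_1^{-T}G_1$, the only mode of the filter is $\exp(-102t)$.

\medskip\noindent
\textbf{Example 3 (the cost function).} Consider the corrected problem with $n=1$, $\E=C=H=1$, $A=-3$, $B=\mathcal E_1=0$ and $\Phi=0$. Here
\[
R_{22}=(P_2-3)^2-9+\alpha_2^{-1}+3(1-D_F)^2,
\]
so feasibility requires
\[
|D_F|<\alpha_1,\qquad \alpha_2^{-1}<6+6D_F-3D_F^2.
\]
These conditions are also sufficient: take $P_1=1$, $P_2=3$, $G_1=-5$ and $G_2=C_F=\mathcal E_3=0$. They imply $\alpha_2>1/(6+6\alpha_1)\ge(1-\alpha_1)/6$, so the cost exceeds $\frac16+\frac{11}6\alpha_1$. The choice $D_F=0$ shows that its infimum is $\frac16$. Along every minimizing sequence, therefore, $\alpha_1\to0$, $\alpha_2\to\frac16$ and $\gamma^*\to\sqrt6$.

On the other hand, $D_F=\frac15$, $\alpha_2=\frac17$ and $\alpha_1\downarrow\frac15$ give feasible points with $\gamma^*\to\frac52>\sqrt6$. Minimizing the linear cost thus need not maximize $\gamma^*$.

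\section{Conclusions}

After the two corrections of Remark 1, the filtering theorem of \cite{A14} follows from the identity \eqref{id} and the estimate \eqref{alg}. For nonlinearities that vanish at the origin and satisfy $\gamma\le\gamma^*$, every feasible point gives the gain $\mu$ and exponential stability on the region where the Lipschitz bounds hold. The argument uses the exact knowledge of $\E$ through \eqref{L3}, so the question of an uncertain $\E$ raised in \cite{A14} is not addressed here.

\end{document}
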